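\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Irreversible Price Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated third-degree price discrimination with finitely many buyer types and a seller whose cost changes over time. A market designer who acts for the buyer sees the current cost before disclosing information. The seller does not observe individual purchases, but she remembers every disclosure. We show that buyer-optimal segmentations for all costs can be placed on a single belief martingale, so the designer has no regret if the cost never falls. On arbitrary cost paths with discount factor $\delta$, the regret can be held to a $\max_{j\in\mathbb N} j(1-\delta)\delta^j$ fraction of the optimal buyer surplus at zero cost, and this is tight for every binary prior. For every prior, the minimax regret converges as $\delta\to1$ to that of the designer of Arieli et al.\ (2024), who never sees the cost. Finally, if costs are i.i.d.\ with a bounded density, seeing them is worth $O((1-\delta)^{1/3})$, and the exponent cannot be improved.
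\end{abstract}

\section{Introduction}

\citet{bbm} study a \emph{seller} who posts a price to a \emph{buyer} with valuation $b\sim\mu$, and a \emph{designer} who knows $b$ and commits to what the seller will learn about it. Suppose the designer also knows the seller's valuation $s$ for the product, which we call her \emph{cost}. Then there is a market segmentation under which trade is efficient and the seller earns only her no-information profit. The remaining surplus, denoted $U^*(s)$, goes to the buyer.

\citet{abmt} take away the designer's knowledge of $s$. They show that a designer who guesses $s$ from a suitable distribution, and segments optimally for the guess, falls short of $U^*(s)$ by at most $U^*(0)/e$. With two buyer types no segmentation guarantees less. In one of their interpretations $s$ is a market shock, which arrives after the designer has committed and then becomes public.

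If the shock becomes public, why should the designer not wait for it, and segment the market anew whenever the cost moves? The difficulty is that a seller who has been told something about a customer goes on knowing it. A platform can refine last month's segmentation, but it cannot replace it. We ask how much this \emph{irreversibility} costs a designer who always knows the current cost.

In our model a buyer of one of $n$ types has a fixed valuation and demands one unit in each period. The designer sees the cost $s_t$ and then sends a message. The seller recalls all messages and has no other information about the buyer. The designer's \emph{regret} is the discounted average of her shortfall from $U^*(s_t)$, with discount factor $\delta$.

The answer depends on the direction in which the cost moves. If the cost never falls, irreversibility is free (Theorem~\ref{thm:nested}). For every prior we construct signals, one for each cost and buyer-optimal for it, that become more informative as the cost rises. The choice among the optimal segmentations matters here: starting from the familiar equal revenue segmentation can forfeit half of the later surplus (Example~\ref{ex}).

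On arbitrary paths the designer can guarantee a regret of at most $c(\delta)U^*(0)$, where
\[
c(\delta)=\max_{j\in\mathbb N}\; j(1-\delta)\delta^j
\]
(Theorem~\ref{thm:upper}). For every prior with two types this is the exact minimax regret, and knowing the entire path in advance would not reduce it (Theorem~\ref{thm:binary}). The constant is smaller than $1/e\approx0.368$ and tends to it as $\delta\to1$. Already $c(0.9)\approx0.349$.

The return of $1/e$ is a case of a general equivalence. For every $n$ and every prior, the minimax regret in our model is within $(1-\delta)U^*(0)$ of the minimax regret of \citet{abmt} (Theorem~\ref{thm:limit}). Thus, in the worst case, \emph{a patient designer who sees every shock but cannot take information back does essentially no better than one who sees none}.

A similar conclusion holds without an adversary. If costs are i.i.d.\ with a bounded density, then adapting to them improves on the best fixed segmentation by $O((1-\delta)^{1/3})$. For every binary prior there is a cost distribution at which this order is attained (Theorem~\ref{thm:iid}).

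\paragraph{Techniques}
Theorem~\ref{thm:nested} starts from the direct segmentation of \citet{bbm}, which we write as \emph{random censoring}: the seller learns the minimum of $b$ and an independent cutoff. The hazard rates of the cutoff turn out to be nonincreasing in the cost, so one draw of the randomness serves all costs. For Theorem~\ref{thm:upper}, the designer follows the cost upward, but ignores costs at which $U^*$ lies below a random floor. The analysis cuts the benchmark surplus into geometric layers and pays for each layer with one value of the floor.

The lower bounds in Theorems~\ref{thm:binary} and~\ref{thm:limit} use falling costs. A seller can always repeat an earlier pricing rule, so sales that were arranged at a high cost become a rent when the cost drops. We show that this rent removes any benefit from timing the disclosures. Theorem~\ref{thm:iid} uses the area under the seller's profit curve as a bounded potential, which must grow whenever the designer gains appreciably from reacting to a shock.

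\paragraph{Paper structure}
Section~\ref{sec:prelim} reviews the one-period problem. Section~\ref{sec:main} presents the dynamic model and proves the two positive results. Section~\ref{sec:tight} proves the lower bounds, and Section~\ref{sec:iid} treats independent shocks. Section~\ref{sec:disc} concludes. The technical lemmas are proved in the appendix.

\subsection{Related Work}

\paragraph{Price discrimination with an uncertain cost}
The closest paper is \citet{abmt}. We take from it the benchmark $U^*(s)$, the idea of mixing optimal segmentations for different costs, and the observation that such a segmentation performs at least as well at any lower cost. Its constant $1/e$ goes back to robust monopoly pricing \citep{bs}. \citet{deng} study the Bayesian version, in which one segmentation faces a random cost, and describe the attainable outcomes by a linear program of polynomial size. They suggest thinking of the cost as being redrawn from time to time. Theorem~\ref{thm:iid} bounds what is lost by keeping the segmentation fixed in that case, when the cost has a bounded density. \citet{bhw} find consumer-optimal segmentations for a seller who screens by quality, using a majorization constraint. The second step of our Lemma~\ref{lem:falling} is a finite-type counterpart of their construction, and its segments are of the piecewise equal revenue kind used by \citet{deng}. In all of these papers the market is segmented once.

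\paragraph{Dynamic persuasion}
In several dynamic versions of Bayesian persuasion \citep{kg}, what changes over time is the state \citep{ely,rsv} or the sender's knowledge of it \citep{abss}. Here the state is fixed and known to the sender, and it is the receiver's preferences that change. The principle that a bounded martingale has a limited budget of variation, which underlies Theorem~\ref{thm:iid}, comes from repeated games \citep{am,mz}. Random thresholds on a geometric grid are a standard device in online search \citep{efkt}.

\section{Preliminaries: A Single Period}\label{sec:prelim}

Let $B=\{b_1,\dots,b_n\}$ with $n\ge2$ and $0<b_1<\dots<b_n$, and let $\mu\in\Delta(B)$ have full support. For a posterior $p\in\Delta(B)$ write $D_k(p)=\sum_{j\ge k}p_j$. A seller with cost $s$ earns
\[
\Pi(p;s)=\max_k\,(b_k-s)D_k(p),
\]
and her price $\pi(p;s)$ is the lowest maximizing $b_k$. The buyer purchases when indifferent, and his surplus is $U(p;s)=\sum_jp_j(b_j-\pi(p;s))^+$. This surplus vanishes for $s\ge b_{n-1}$, so we take costs from $S=[0,b_{n-1}]$. In some proofs we evaluate the same formulas at other real values of $s$.

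A \emph{segmentation} is a distribution $\sigma$ over posteriors with mean $\mu$, and $\Sigma$ is the set of segmentations. For any distribution $\sigma$ over posteriors, $U(\sigma,s)$ and $\Pi(\sigma,s)$ denote the expected surplus and profit. We use three elementary facts.
\begin{itemize}
\item[(F1)] The price $\pi(p;s)$ is nondecreasing in $s$, because a higher price has weakly lower demand. Hence $U(p;s)$ is nonincreasing in $s$.
\item[(F2)] The profit $\Pi(p;s)$ is convex in $p$, so information never lowers expected profit. For $s\le b_n$ it is nonnegative, so only buyers with $b\ge s$ trade.
\item[(F3)] If trade has probability $q$ under $\sigma$ at cost $s$, then $\Pi(\sigma,r)\ge\Pi(\sigma,s)+q(s-r)$ for every $r$, because the seller can keep her prices.
\end{itemize}

\citet{bbm} show that
\begin{equation}\label{eq:bbm}
U^*(s):=\max_{\sigma\in\Sigma}U(\sigma,s)=\sum_j\mu_j(b_j-s)^+-\Pi(\mu;s).
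\end{equation}
This function is nonincreasing by (F1), and $U^*(0)>0$. For a designer who does not see the cost, define the \emph{static regret} of \citet{abmt} and the value against a cost distribution $F$ by
\[
R=\inf_{\sigma\in\Sigma}\sup_{s\in S}\,\{U^*(s)-U(\sigma,s)\},
\qquad
C(F)=\sup_{\sigma\in\Sigma}\E_{s\sim F}\,U(\sigma,s).
\]
As in their paper, the minimax theorem gives
\begin{equation}\label{eq:minimax}
R=\sup_F\,\{\E_{s\sim F}\,U^*(s)-C(F)\},
\end{equation}
where $F$ ranges over the finitely supported distributions on $S$.\footnote{We use the theorem of \citet{fan}: if $X$ is compact and convex, $Y$ is convex, and $f(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$. Here $\Sigma$ is weakly compact and the expected regret is affine in each argument. It is lower semicontinuous in $\sigma$ because ties are broken toward the lowest price, which makes $U(p;s)$ upper semicontinuous in $p$.}

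\section{Irreversible Price Discrimination}\label{sec:main}

The valuation $b\sim\mu$ is drawn once, and trade takes place in periods $t=1,2,\dots$. The costs form a \emph{path} $\mathbf s=(s_1,s_2,\dots)$ in $S$, which depends neither on $b$ nor on the realized messages. The designer commits to a \emph{policy}. In period $t$ the policy sends one of finitely many messages, as a function of $b$, of $s_1,\dots,s_t$, and of private randomness. The seller forms her posterior $p^t$ from all the messages so far and charges $\pi(p^t;s_t)$.

The seller does not see whether the buyer purchased. One may think of a platform that handles the sales to a continuum of buyers and passes on only the total receipts. The seller's prices then have no effect on what she learns, so maximizing current profit is optimal for her.

Given a path, $(p^t)$ is a martingale that starts at $p^0=\mu$. Let $\sigma^t\in\Sigma$ be the distribution of $p^t$. Fix $\delta\in(0,1)$ and put $w_t=(1-\delta)\delta^{t-1}$. The regret of a policy $P$ on the path $\mathbf s$ is
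\[
\operatorname{Reg}(P,\mathbf s)=\sum_{t\ge1}w_t\big[U^*(s_t)-U(\sigma^t,s_t)\big].
\]
If the seller forgot each message at the end of the period, the designer could make this zero. We consider
\[
R_\delta=\inf_P\sup_{\mathbf s}\operatorname{Reg}(P,\mathbf s)
\qquad\text{and}\qquad
\underline R_\delta=\sup_{\mathbf s}\inf_P\operatorname{Reg}(P,\mathbf s).
\]
The first is the minimax regret. The second is the worst-case regret of a designer who knows the whole path in advance. Since the designer can segment once and then stay silent,\footnote{Finitely many messages suffice to approach $R$. Fix a finite grid in $S$ that contains its endpoints, and merge all posteriors of $\sigma$ that induce the same prices at the grid points. This preserves the surplus on the grid. By (F1) and the continuity of $U^*$, the worst-case regret grows arbitrarily little when the grid is fine.}
\begin{equation}\label{eq:order}
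\underline R_\delta\le R_\delta\le R.
\end{equation}

\subsection{The Case of a Rising Cost}

Write $D_k=D_k(\mu)$, and let $i(s)$ be the index of the monopoly price $\pi(\mu;s)$. For $s\in S$ we have $\Pi(\mu;s)>0$, and hence $b_{i(s)}>s$. Define
\[
h_k(s)=
\begin{cases}
\dfrac{(b_k-s)^+\mu_k}{\Pi(\mu;s)-(b_k-s)^+D_{k+1}}, & k<i(s),\\[2ex]
1, & k\ge i(s).
\end{cases}
\]
For $k<i(s)$ we have $\Pi(\mu;s)>(b_k-s)^+D_k$, so $h_k(s)\in[0,1)$.

\begin{definition}
Let $\xi_1,\dots,\xi_n$ be uniform on $(0,1]$, independent of each other and of $b$. The \emph{censored signal} for the cost $s\in S$ is
\[
M_s=\min\{k:\ b=b_k\ \text{ or }\ \xi_k\le h_k(s)\}.
\]
\end{definition}

The designer climbs the list of valuations until she reaches the true one or is stopped at random, with hazard rate $h_k(s)$ at step $k$. She announces where she stopped, but not why. For a single $s$ this is the direct segmentation of \citet{bbm}, with the types $b_k\le s$ revealed. What we add is the use of the same $\xi_1,\dots,\xi_n$ for every $s$.

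\begin{theorem}\label{thm:nested}
For every prior, the censored signals have the following properties.
\begin{itemize}
\item[(i)] At cost $s$, the segmentation induced by $M_s$ gives the buyer $U^*(s)$.
\item[(ii)] If $s_1\le\dots\le s_t$, the posterior given $(M_{s_1},\dots,M_{s_t})$ equals the posterior given $M_{s_t}$ alone.
\end{itemize}
Consequently, the policy that sends $M_{s_t}$ in period $t$ has zero regret on every nondecreasing path.
\end{theorem}

The second property rests on the following lemma, which is proved in Appendix~\ref{app:hazard}.

\begin{lemma}\label{lem:hazard}
For every $k$, the hazard rate $h_k$ is nonincreasing on $S$.
\end{lemma}

A higher cost makes a low price less attractive to the seller. Fewer high types can then be hidden behind each low type, so the censoring has to become lighter.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nested}}]
Fix $s$ and abbreviate $h_k=h_k(s)$. We always have $M_s\le i(s)$, and
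\begin{equation}\label{eq:event}
\{M_s=k\}=\{\xi_l>h_l\text{ for all }l<k\}\ \cap\ \big(\{b=b_k\}\cup\{b>b_k,\ \xi_k\le h_k\}\big).
\end{equation}
The posterior after the message $k$ is therefore proportional to $(0,\dots,0,\mu_k,h_k\mu_{k+1},\dots,h_k\mu_n)$. We compute profits with these weights.

Suppose $b_k>s$. By the definition of $h_k$, the price $b_k$ earns
\[
(b_k-s)(\mu_k+h_kD_{k+1})=h_k\Pi(\mu;s),
\]
where $D_{n+1}=0$. Lower prices earn strictly less. A price $b_j$ with $j>k$ earns $h_k(b_j-s)D_j\le h_k\Pi(\mu;s)$, with equality if $j=i(s)$. So the seller charges $b_k$, the whole segment buys, and the price $b_{i(s)}$ is also optimal. If instead $b_k\le s$, then $h_k=0$ and the segment contains only the type $b_k$. Its gains from trade and its profit are zero, and the price $b_{i(s)}$ also earns zero. Altogether trade is efficient and the profit is $\Pi(\mu;s)$, so (i) follows from \eqref{eq:bbm}.

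For (ii), let $s=s_t$ and condition on $M_s=k$. By Lemma~\ref{lem:hazard}, the condition for stopping at $k$ holds also for every $r\le s$. Hence
\[
M_r=\min\big(\{l<k:\xi_l\le h_l(r)\}\cup\{k\}\big),
\]
which is a function of $(\xi_l)_{l<k}$. The event \eqref{eq:event} is the intersection of an event about $(\xi_l)_{l<k}$ and an event about $(b,\xi_k)$. Conditional on it, $(\xi_l)_{l<k}$ is thus still independent of $b$, and the earlier signals carry no further information.
\end{proof}

Other optimal segmentations need not have an optimal continuation.

\begin{example}\label{ex}
Let $\mu$ be uniform on $\{1,2,3\}$, and let the cost rise from $0$ to $1$. The equal revenue segmentation of \citet{bbm} for cost $0$ has the posteriors $(\frac12,\frac16,\frac13)$, $(0,\frac13,\frac23)$ and $(0,1,0)$, with probabilities $\frac23$, $\frac16$ and $\frac16$. At cost $1$ this information already earns the seller $\frac56$, while the gains from trade are at most $1$. Whatever is disclosed next, the buyer gets at most $\frac16$. The censored signals, with $h_1(s)=(1-s)^+/2$ and $h_2(s)=\min\{1,2-s\}$, give him the same surplus at cost $0$ and then $U^*(1)=\frac13$.
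\end{example}

\subsection{The Case of an Arbitrary Path}

When the cost can fall, following it upward is risky, since a spike that lasts one period leaves the seller well informed forever. The designer must therefore ignore some spikes. From now on let
\[
J=\left\lfloor\frac1{1-\delta}\right\rfloor .
\]
Comparing consecutive terms shows that $c(\delta)=J(1-\delta)\delta^J$. Since $\delta<e^{-(1-\delta)}$ and $xe^{-x}\le1/e$, we have $c(\delta)<1/e$. As $\delta\to1$ we have $J(1-\delta)\to1$, and so $c(\delta)\to1/e$.

\begin{theorem}\label{thm:upper}
For every prior and every $\delta\in(0,1)$, we have $R_\delta\le c(\delta)\,U^*(0)$. This bound is guaranteed by a mixture of at most $J+1$ policies that send censored signals.
\end{theorem}

The proof uses an inequality about discounted sequences, which is proved in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
Let $(u_t)$ be a nonnegative sequence and let $y>0$. Put $A=\{t:u_t\ge\delta y\}$, and for $t\in A$ put $m_t=\min\{u_\tau:\tau\in A,\ \tau\le t\}$. Then
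\[
\sum_{t\ge1}w_t\big(\min\{u_t,y\}-\min\{u_t,\delta y\}\big)\le(1-\delta)\sum_{t\in A}w_tm_t .
\]
\end{lemma}

The trivial estimate $m_t\ge\delta y$ would give the factor $(1-\delta)/\delta$. The lemma gains a factor of $\delta$ because the adversary has to spend a period in order to lower the running minimum.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $y_j=\delta^jU^*(0)$ and $\theta=\frac1{1-\delta}-J\in[0,1)$. The designer draws an index $j$, independently of $b$ and the $\xi_k$, and announces it. Each of the values $1,\dots,J$ has probability $1-\delta$, and $J+1$ has the remaining probability $\theta(1-\delta)$. Write $u_t=U^*(s_t)$. In period $t$ she sends $M_{g_t}$, where
\[
g_t=\max\{s_\tau:\ \tau\le t,\ u_\tau\ge y_j\},
\]
and $g_t=0$ if this set is empty.

Fix a path and an index $j$. The sequence $(g_t)$ is nondecreasing, so by Theorem~\ref{thm:nested} the seller's information in period $t$ is an optimal segmentation for the cost $g_t$. If $u_t\ge y_j$ then $s_t\le g_t$, and by (F1) the buyer gets at least
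\[
U^*(g_t)=\min\{u_\tau:\ \tau\le t,\ u_\tau\ge y_j\}.
\]
In the other periods he gets at least zero. By Lemma~\ref{lem:layer} with $y=y_{j-1}$, his discounted surplus given $j$ is at least $L_j/(1-\delta)$, where
\[
L_j=\sum_tw_t\big(\min\{u_t,y_{j-1}\}-\min\{u_t,y_j\}\big).
\]
Averaging over $j$, the policy gives him at least $L_1+\dots+L_J+\theta L_{J+1}$.

Since $u_t\le y_0$, the benchmark satisfies $\sum_tw_tu_t\le L_1+\dots+L_{J+1}+y_{J+1}$. Also $L_{J+1}\le y_J-y_{J+1}$. The regret is therefore at most
\[
(1-\theta)(y_J-y_{J+1})+y_{J+1}=\big(1-\theta(1-\delta)\big)y_J=J(1-\delta)\delta^J\,U^*(0).\qedhere
\]
\end{proof}

\section{Tightness of the Bounds}\label{sec:tight}

We first show that Theorem~\ref{thm:upper} is exact for two types. We then show that the bound $R_\delta\le R$ is asymptotically exact for any number of types.

\subsection{Two Buyer Types}

When $n=2$, the seller charges $b_1$ if and only if
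\begin{equation}\label{eq:low}
(b_2-b_1)\,p_2\le(b_1-s)\,p_1 .
\end{equation}
The buyer surplus is $(b_2-b_1)p_2$ in that case and zero otherwise. Formula \eqref{eq:bbm} becomes
\begin{equation}\label{eq:binU}
U^*(s)=\min\{\mu_1(b_1-s),\ \mu_2(b_2-b_1)\}.
\end{equation}

\begin{theorem}\label{thm:binary}
If $n=2$, then $\underline R_\delta=R_\delta=c(\delta)\,U^*(0)$ for every prior and every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:binary}}]
By \eqref{eq:order} and Theorem~\ref{thm:upper}, it suffices to find one path on which every policy has regret at least $c(\delta)U^*(0)$. Define $s_t$ by
\[
\mu_1(b_1-s_t)=\delta^{(J+1-t)^+}U^*(0).
\]
By \eqref{eq:binU}, $s_t\in S$ and both sides equal $U^*(s_t)$. The benchmark is thus
\[
\sum_tw_tU^*(s_t)=\big(J(1-\delta)\delta^J+\delta^J\big)U^*(0).
\]

Take any policy, and let $\tau$ be the first period in which the price is $b_1$, with $\tau=\infty$ if there is none. The buyer gets nothing before $\tau$. From $\tau$ on, the high type gets at most $b_2-b_1$ per period and the low type gets nothing. The event $\{\tau=k\}$ is determined by the first $k$ messages, and on it $p^k$ satisfies \eqref{eq:low} at cost $s_k$. The discounted surplus is therefore at most
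\[
\sum_k\delta^{k-1}(b_2-b_1)\,\Prob(b=b_2,\ \tau=k)
\le\sum_k\delta^{k-1}\mu_1(b_1-s_k)\,\Prob(\tau=k\mid b=b_1).
\]
On our path $\delta^{k-1}\mu_1(b_1-s_k)\le\delta^JU^*(0)$ for every $k$, so the surplus is at most $\delta^JU^*(0)$. Subtracting this from the benchmark gives the claim.
\end{proof}

\subsection{Any Number of Buyer Types}

\begin{theorem}\label{thm:limit}
For every prior and every $\delta\in(0,1)$,
\[
R-(1-\delta)U^*(0)\ \le\ \underline R_\delta\ \le\ R_\delta\ \le\ R .
\]
In particular, both $\underline R_\delta$ and $R_\delta$ converge to the static regret $R$ as $\delta\to1$.
\end{theorem}

The reason is that the timing of disclosure is useless when the cost falls. The next lemma makes this precise, and its proof is in Appendix~\ref{app:falling}.

\begin{lemma}\label{lem:falling}
Fix a nonincreasing path, a policy and a horizon $T$. There is a single segmentation $\sigma$ such that $U(\sigma,s_t)\ge U(\sigma^t,s_t)$ for all $t\le T$.
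\end{lemma}

The adversary can therefore replace a random cost by a deterministic path that runs through the same costs from the highest to the lowest.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:limit}}]
By \eqref{eq:order}, only the first inequality needs proof. Let $F$ be finitely supported, and let $\zeta:[0,1)\to S$ be a nonincreasing function that carries the uniform distribution to $F$. Put $x_t=1-\delta^{t-1}$ and $s_t=\zeta(x_t)$. The interval $[x_t,x_{t+1})$ has length $w_t$, and on it $s_t\ge\zeta\ge s_{t+1}$.

For any policy and any $T$, Lemma~\ref{lem:falling} and (F1) give a segmentation $\sigma$ with
\[
\sum_{t\le T}w_tU(\sigma^t,s_t)\le\sum_{t\ge1}w_tU(\sigma,s_t)\le\int_0^1U(\sigma,\zeta(x))\,dx\le C(F).
\]
Letting $T\to\infty$, no policy gives the buyer more than $C(F)$ on this path. On the other hand,
\[
\E_{s\sim F}\,U^*(s)\le\sum_tw_tU^*(s_{t+1})\le\sum_tw_tU^*(s_t)+(1-\delta)U^*(0),
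\]
because $w_t\le1-\delta$ and the increments $U^*(s_{t+1})-U^*(s_t)$ are nonnegative with sum at most $U^*(0)$. Hence
\[
\underline R_\delta\ge\E_{s\sim F}\,U^*(s)-C(F)-(1-\delta)U^*(0).
\]
Taking the supremum over $F$ and using \eqref{eq:minimax} completes the proof.
\end{proof}

Letting $\delta\to1$ in Theorems~\ref{thm:upper}, \ref{thm:binary} and~\ref{thm:limit} recovers the bound $R\le U^*(0)/e$ of \citet{abmt}, together with its tightness for $n=2$.

\section{Extension: The Case of Independent Shocks}\label{sec:iid}

Suppose now that the costs are drawn independently from a known distribution $F$ on $S$. Let $C_\delta(F)$ be the supremum, over all policies, of the expected discounted buyer surplus. The difference $C_\delta(F)-C(F)$ is the value of seeing the shocks.

\begin{theorem}\label{thm:iid}
\begin{itemize}
\item[(i)] Normalize $b_n=1$. If $F$ has a density bounded by $\Lambda$, then for every $n$, every prior and every $\delta$,
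\[
C_\delta(F)-C(F)\le(\Lambda+4)(1-\delta)^{1/3}.
\]
\item[(ii)] For every prior with $n=2$ there is a distribution $F$ with a bounded density such that, for every $\delta$,
\[
C_\delta(F)-C(F)\ge\frac{U^*(0)}{400}\,(1-\delta)^{1/3}.
\]
\end{itemize}
\end{theorem}

For part (i) we measure the seller's information by $\Phi(p)=\int_{-1}^{1}\Pi(p;r)\,dr$. When $b_n=1$, this convex function takes values in $[0,2]$. The following lemma, proved in Appendix~\ref{app:lag}, says that a disclosure that barely raises $\Phi$ is worth little more to the buyer than a small drop in the cost.

\begin{lemma}\label{lem:lag}
Let $b_n=1$, $s\in S$ and $\eta\in(0,1]$. If $\rho$ is a distribution over posteriors with mean $p$, then
\[
U(\rho,s)\le U(p;s-\eta)+\frac{2}{\eta^2}\big(\E_\rho\Phi-\Phi(p)\big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iid}}]
(i) Fix a policy. Given $s_t$ and the history before period $t$, the posterior $p^t$ has mean $p^{t-1}$. By Lemma~\ref{lem:lag},
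\[
\E\,U(p^t;s_t)\le\E\,U(p^{t-1};s_t-\eta)+\frac2{\eta^2}\big(\E\,\Phi(p^t)-\E\,\Phi(p^{t-1})\big).
\]
For fixed $p$, the function $U(p;\cdot)$ is nonincreasing with values in $[0,1]$, so
\[
\E_{s\sim F}\big[U(p;s-\eta)-U(p;s)\big]\le\Lambda\int_S\big[U(p;s-\eta)-U(p;s)\big]ds\le\Lambda\eta .
\]
The cost $s_t$ is independent of $p^{t-1}$, and the distribution of $p^{t-1}$ is a segmentation. Hence $\E\,U(p^{t-1};s_t-\eta)\le C(F)+\Lambda\eta$. The increments of $\E\,\Phi(p^t)$ are nonnegative with sum at most $2$, and $w_t\le1-\delta$. Summing over $t$ gives
\[
C_\delta(F)\le C(F)+\Lambda\eta+\frac{4(1-\delta)}{\eta^2}.
\]
Now take $\eta=(1-\delta)^{1/3}$.

(ii) Let $a=U^*(0)$, and describe a cost by $u=\mu_1(b_1-s)$. Choose $F$ so that
\[
\Prob(u\ge y)=\frac a{4y}\qquad\text{for } y\in I:=\Big[\frac a4,\frac{3a}4\Big],
\]
with the remaining mass $\frac13$ uniform on $[\frac{3a}4,a]$. By \eqref{eq:binU} these costs lie in $S$. The density of $u$ is bounded, and on $I$ it lies between $\frac4{9a}$ and $\frac4a$. Moreover $y\,\Prob(u\ge y)\le a/4$ for all $y\ge0$, with equality on $I$.

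For a posterior with $p_1>0$ let $y(p)=\mu_1(b_2-b_1)p_2/p_1$. By \eqref{eq:low},
\[
U(p;s)=\frac{p_1}{\mu_1}\,y(p)\,\one\{u\ge y(p)\},
\]
while $U(p;s)=0$ if $p_1=0$. It follows that $C(F)\le a/4$. It also follows that under any policy the expected surplus in period $t$ is $\E[\,y_t\one\{u_t\ge y_t\}\mid b=b_1]$, where $y_t=y(p^t)$.

We construct a policy under which $y_t$ performs a random walk. Let $N=\lceil(2/(1-\delta))^{1/3}\rceil$ and $d=a/(4N)$. Since $y(\mu)\ge a$, the designer can begin by revealing the high type with probability $1-a/(2y(\mu))$. If she does not reveal it, the belief has $y(p)=a/2$, and we call this value $y_0$. In period $t$ she is silent unless $y_{t-1}$ is in the interior of $I$ and $u_t\in[y_{t-1}-d,\,y_{t-1})$. In that case she sends one of two messages, $+$ and $-$. Their probabilities are $\frac12$ each if $b=b_1$, and $(y_{t-1}\pm d)/(2y_{t-1})$ if $b=b_2$. By Bayes' rule $y_t=y_{t-1}\pm d$.

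Condition on $b=b_1$. Then $(y_t)$ is a martingale on the multiples of $d$ in $I$. From an interior point it moves with probability between $\frac1{9N}$ and $\frac1N$. In every period the event $u_t\ge y_{t-1}$ contributes exactly $a/4$ to the expected surplus. If $y_{t-1}$ is interior, the downward moves contribute in addition at least
\[
\frac1{9N}\cdot\frac12\cdot\frac a4=\frac a{72N}.
\]
The variance of $y_{t-1}$ is at most $(t-1)d^2/N$, and the endpoints of $I$ are at distance $Nd$ from $y_0$. By Chebyshev's inequality, $y_{t-1}$ is an endpoint with probability at most $(t-1)/N^3$. Since $\sum_tw_t(t-1)=\delta/(1-\delta)\le N^3/2$, we obtain
\[
C_\delta(F)\ge\frac a4+\frac a{144N}.
\]
The claim follows from $N\le(2^{1/3}+1)(1-\delta)^{-1/3}$ and $144(2^{1/3}+1)<400$.
\end{proof}

\section{Discussion}\label{sec:disc}

The static regret of \citet{abmt} was introduced to measure the designer's ignorance of the seller's cost. We have shown that the same number is the worst-case loss, in the patient limit, of a designer who knows the cost but faces a seller with a memory. Robust segmentation is therefore relevant even to a platform that can monitor its sellers' costs.

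Our results also give a reason to prefer one buyer-optimal segmentation to another. Equal revenue segments and random censoring give the same surplus at the cost for which they were designed. Censoring always leaves room to remain optimal after the cost rises, whereas Example~\ref{ex} shows that equal revenue segments may not.

\paragraph{Future directions}
For $n\ge3$ and fixed $\delta$ we have bounded $R_\delta$ but not determined it, and we do not know whether it always equals $\underline R_\delta$. A second question concerns a seller who observes individual purchases. If she prices myopically, Theorem~\ref{thm:nested} is unaffected, since on a nondecreasing path all buyers in a segment make the same decision. The proof of Theorem~\ref{thm:upper} does not carry over, because purchases made during an ignored spike would identify high types. Finally, one could limit how long the seller may keep a message, and ask how the regret depends on this limit.

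\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2024a)]{abmt}
I.~Arieli, Y.~Babichenko, O.~Madmon, and M.~Tennenholtz. Robust price discrimination. arXiv:2401.16942, 2024.

\bibitem[Arieli et~al.(2024b)]{abss}
I.~Arieli, Y.~Babichenko, D.~Shaiderman, and X.~Shi. Persuading while learning. arXiv:2407.13964, 2024.

\bibitem[Aumann and Maschler(1995)]{am}
R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem[Bergemann et~al.(2015)]{bbm}
D.~Bergemann, B.~Brooks, and S.~Morris. The limits of price discrimination. \emph{American Economic Review}, 105(3):921--957, 2015.

\bibitem[Bergemann et~al.(2026)]{bhw}
D.~Bergemann, T.~Heumann, and M.~C. Wang. Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366, version of June 2026.

\bibitem[Bergemann and Schlag(2008)]{bs}
D.~Bergemann and K.~H. Schlag. Pricing without priors. \emph{Journal of the European Economic Association}, 6(2--3):560--569, 2008.

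\bibitem[Deng et~al.(2026)]{deng}
Y.~Deng, Y.~Li, W.~Tang, and H.~Zhang. The limits of price discrimination with a Bayesian seller. arXiv:2607.12615, 2026.

\bibitem[El-Yaniv et~al.(2001)]{efkt}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica}, 30(1):101--139, 2001.

\bibitem[Ely(2017)]{ely}
J.~C. Ely. Beeps. \emph{American Economic Review}, 107(1):31--53, 2017.

\bibitem[Fan(1953)]{fan}
K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39(1):42--47, 1953.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

\bibitem[Mertens and Zamir(1977)]{mz}
J.-F. Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics}, 27:252--276, 1977.

\bibitem[Renault et~al.(2017)]{rsv}
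J.~Renault, E.~Solan, and N.~Vieille. Optimal dynamic information provision. \emph{Games and Economic Behavior}, 104:329--349, 2017.

\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:hazard}}\label{app:hazard}

\begin{proof}
Let $r<s$ be in $S$. If $k\ge i(r)$ then $h_k(r)=1$, and if $b_k\le s$ then $h_k(s)=0$. In both cases $h_k(s)\le h_k(r)$. Otherwise $b_k>s$, and $k<i(r)\le i(s)$ by (F1). For $x\in\{r,s\}$ we can then write
\[
h_k(x)=\frac{\mu_k}{\Pi(\mu;x)/(b_k-x)-D_{k+1}},
\]
with a positive denominator. Let $i=i(r)$. Since $b_i>b_k>s>r$,
\[
\frac{\Pi(\mu;s)}{b_k-s}\ge\frac{b_i-s}{b_k-s}\,D_i\ge\frac{b_i-r}{b_k-r}\,D_i=\frac{\Pi(\mu;r)}{b_k-r}.
\]
Hence $h_k(s)\le h_k(r)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

\begin{proof}
Rescale so that $y=1$. Replacing each $u_t$ by $\min\{u_t,1\}$ changes neither $A$ nor the left-hand side, and does not increase the right-hand side. We may thus assume $u_t\le1$. Periods outside $A$ contribute nothing, so the claim is
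\[
\sum_{t\in A}w_t\big(u_t-\delta-(1-\delta)m_t\big)\le0 .
\]
Call $\tau\in A$ a \emph{record} if $m_\tau=u_\tau$. The first element of $A$ is a record. Assign every $t\in A$ that is not a record to the last record $\tau$ before it, so that $m_t=u_\tau$.

The term of a record $\tau$ equals $-\delta w_\tau(1-u_\tau)$. The term of a period $t$ assigned to $\tau$ is at most $(1-\delta)w_t(1-u_\tau)$. Since $(1-\delta)\sum_{t>\tau}w_t=\delta w_\tau$, each record together with the periods assigned to it has a nonpositive total. The series converges absolutely, so we may sum over the records.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:falling}}\label{app:falling}

\begin{proof}
We first extract from the policy a convex profit curve $V$. We then construct a segmentation that has this profit curve and always serves the buyers with the highest valuations.

\medskip\noindent\textbf{Step 1: the profit curve.}
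Let $q_t$ be the probability of trade in period $t$. By (F2), $q_t\le\Prob(b\ge s_t)$. We define functions on $(-\infty,b_n]$, starting from $V_0=\Pi(\mu;\cdot)$. Given $V_{t-1}$, let $\ell_t(s)=V_{t-1}(s_t)+q_t(s_t-s)$ and
\[
V_t(s)=
\begin{cases}
\max\{V_{t-1}(s),\ell_t(s)\}, & s\le s_t,\\
V_{t-1}(s), & s\ge s_t .
\end{cases}
\]
Each $V_t$ is continuous and has finitely many linear pieces. It is convex, since it is convex on both sides of $s_t$ and its left derivative at $s_t$ is at most that of $V_{t-1}$. Moreover $V_t\le\Pi(\sigma^t,\cdot)$, by induction. Indeed, (F2) gives $V_{t-1}\le\Pi(\sigma^{t-1},\cdot)\le\Pi(\sigma^t,\cdot)$, and then (F3) gives $\ell_t\le\Pi(\sigma^t,\cdot)$.

Let $V=V_T$, and let $Q$ be minus its left derivative. The function $Q$ is nonincreasing and left-continuous. Because the path is nonincreasing, the steps $t,\dots,T$ change nothing on $[s_t,b_n]$. So $V(s_t)=V_t(s_t)=\ell_t(s_t)$, while $V\ge\ell_t$ to the left of $s_t$. Therefore
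\begin{equation}\label{eq:dom}
V(s_t)\le\Pi(\sigma^t,s_t)\quad\text{and}\quad Q(s_t)\ge q_t\qquad\text{for all }t\le T .
\end{equation}

Next, $0\le Q(s)\le\Prob(b\ge s)$ for all $s\le b_n$. To see this, consider the linear piece of $V$ immediately to the left of $s$. If it comes from some $\ell_t$, then $s\le s_t$ and $Q(s)=q_t\le\Prob(b\ge s)$. Otherwise it is a piece $r\mapsto(b_k-r)D_k$ of $V_0$. As $V_0$ is positive below $b_n$, we then have $b_k\ge s$ and $Q(s)=D_k\le\Prob(b\ge s)$. Since $V(s)\ge b_1-s$ and $V$ has finitely many pieces, $Q(s)=1$ for all sufficiently negative $s$. Finally, $V(b_n)=0$.

For $z\in(0,1]$ define the nonincreasing, left-continuous step functions
\[
v(z)=\max\{s:\Prob(b\ge s)\ge z\},\qquad\varphi(z)=\max\{s\le b_n:Q(s)\ge z\}.
\]
Identify the buyers with the points of $(0,1]$, where buyer $z$ has valuation $v(z)$, and call $\varphi(z)$ his \emph{label}. The label will be his virtual valuation in his segment. We have $\varphi\le v$, and $\varphi(z)\ge s$ if and only if $z\le Q(s)$. Consequently
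\begin{equation}\label{eq:V}
V(s)=\int_s^{b_n}Q(r)\,dr=\int_0^1(\varphi(x)-s)^+dx .
\end{equation}
Evaluate this at $s=\varphi(z)$, and note that the price $v(z)$ has demand at least $z$ under $\mu$. This gives
\begin{equation}\label{eq:major}
\int_0^z\varphi(x)\,dx=V(\varphi(z))+z\varphi(z)\ge\Pi(\mu;\varphi(z))+z\varphi(z)\ge z\,v(z).
\end{equation}

\medskip\noindent\textbf{Step 2: the segmentation.}
Inequality \eqref{eq:major} plays the role of the majorization constraint of \citet{bhw}. Cut $(0,1]$ into finitely many consecutive intervals, closed on the right, on which $v$ and $\varphi$ are constant. Let the $k$th interval have length $m_k>0$, valuation $v_k$ and label $\varphi_k$. At its right endpoint, \eqref{eq:major} reads
\begin{equation}\label{eq:cap}
\sum_{l<k}m_l(\varphi_l-v_k)\ge m_k(v_k-\varphi_k).
\end{equation}
We distribute the intervals, in order, among unnormalized segments. The following invariant is kept in every segment. Buyers with equal valuations have equal labels, labels are nondecreasing in the valuation, and each valuation $\beta$ that is present equals the average label of the buyers whose valuation is at least $\beta$.

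If $\varphi_k=v_k$, the $k$th interval forms a new segment. By \eqref{eq:cap} this is the case for $k=1$. Suppose that $\varphi_k<v_k$. Let each existing segment $x$ have mass $d_x$ and lowest valuation $\beta_x\ge v_k$. By the invariant, the left-hand side of \eqref{eq:cap} equals $\sum_xd_x(\beta_x-v_k)$. Hence there is $\lambda\in(0,1]$ for which the masses
\[
a_x=\frac{\lambda\,d_x(\beta_x-v_k)}{v_k-\varphi_k}
\]
sum to $m_k$. Split each segment $x$ into proportional copies of relative sizes $\lambda$ and $1-\lambda$, and add a mass $a_x$ of the $k$th interval to the first copy. The invariant is preserved, because $\varphi_k$ is the lowest label so far, $a_x>0$ only if $\beta_x>v_k$, and
\[
\lambda d_x\beta_x+a_x\varphi_k=(\lambda d_x+a_x)\,v_k .
\]
When all the intervals have been placed, the segments define a segmentation $\sigma$.

Fix $s\in S$ and a segment. By the invariant, a price equal to a valuation that is present earns the total of $\varphi-s$ over the buyers who are served. Any other price either serves nobody or is strictly worse than the next valuation that is present. Since labels are monotone and ties go to the lowest price, the seller serves exactly the buyers with label at least $s$. (If there are none, then the top valuation, which equals its label, is below $s$, and she sets a price that serves nobody.) Across all segments she thus serves the buyers in $(0,Q(s)]$, and by \eqref{eq:V} she earns $V(s)$.

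Finally, $v\ge\varphi\ge s_t$ on $(0,Q(s_t)]$. Together with \eqref{eq:dom} this gives, for every $t\le T$,
\[
U(\sigma,s_t)=\int_0^{Q(s_t)}(v(z)-s_t)\,dz-V(s_t)\ \ge\ \int_0^{q_t}(v(z)-s_t)\,dz-\Pi(\sigma^t,s_t)\ \ge\ U(\sigma^t,s_t).
\]
The last inequality holds because the gains from serving a mass $q_t$ of buyers are largest when these are the buyers with the highest valuations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lag}}\label{app:lag}

\begin{proof}
Let $\beta=\pi(p;s-\eta)$, let $d$ be the demand at the price $\beta$ under $p$, and let $q$ be the probability of trade under $\rho$ at cost $s$. The gains from trade under $\rho$ at cost $s$ are
\[
\E\big[(b-\beta)\one\{\text{trade}\}\big]+(\beta-s)q\le U(p;s-\eta)+(\beta-s)^+q .
\]
By (F2), the seller's share satisfies $\Pi(\rho,s)\ge\Pi(p;s)\ge(\beta-s)^+d$. As $\beta-s\le1$, we get
\begin{equation}\label{eq:gain}
U(\rho,s)\le U(p;s-\eta)+(q-d)^+ .
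\end{equation}

Now let $r\in[s-\eta,s]$. By (F1), the demand under $p$ at the price $\pi(p;r)$ is at most $d$, so (F3) gives $\Pi(p;r)\le\Pi(p;s)+d(s-r)$. Facts (F3) and (F2) also give $\Pi(\rho,r)\ge\Pi(p;s)+q(s-r)$. Thus
\[
\Pi(\rho,r)-\Pi(p;r)\ge(q-d)(s-r)\qquad\text{for } r\in[s-\eta,s]\subseteq[-1,1].
\]
By (F2), the left-hand side is nonnegative for every $r\in[-1,1]$. Integrating,
\[
\E_\rho\Phi-\Phi(p)\ge\frac{\eta^2}2\,(q-d)^+ .
\]
Combining this with \eqref{eq:gain} proves the lemma.
\end{proof}

\end{document}
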